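# Multi-Input Activations with Finite-State Markov Neurons: Four Inputs for the Price of One

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite-state continuous-time Markov chain (CTMC) neuron with affine transition rates represents an activation by its stationary spike flux. We determine how large such a neuron must be when the activation has $d$ inputs. For $s$-Hölder activations, the best worst-case error with $n$ states and $m$ edges is $n^{-s/2}+m^{-s/d}$, up to logarithmic factors. Writing $K=\varepsilon^{-1/s}$, a densely connected neuron therefore reaches accuracy $\varepsilon$ with about $K^{\max(2,d/2)}$ states, and no neuron does better. Up to four inputs cost no more states than one. A sparse neuron needs $K^{\max(2,d)}$ states. For mass-action neurons in detailed balance we prove that the answer is $K^{d+1}$. The three exponents agree for one input and are all different from three inputs on. In a finite window, the number of states times the number of transitions must be at least about $K^d$, and this is attained up to a factor whose exponent does not depend on $d$.

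## 1 Introduction

Converting an ANN to a spiking network requires a spiking unit for each of its nonlinearities. Jia and Xiao (2026) proposed CTMC neurons with affine input-dependent rates for this purpose, and proved that they approximate every continuous nonnegative monotone function of one input. They left the tight complexity open. They also observed that connecting all pairs of states improved a fit. Gates, pooling and normalization act on several inputs at once, so two questions arise. How many states does a multi-input activation need, and does the wiring between the states matter?

Their construction is a birth–death chain that realizes a Bernstein polynomial. Its tensor product approximates a Lipschitz function of $d$ inputs to accuracy $\varepsilon$ with order $\varepsilon^{-2d}$ states. For $d=4$ this is $\varepsilon^{-8}$. We show that, up to logarithms, the optimum is $\varepsilon^{-5}$ at equilibrium, $\varepsilon^{-4}$ for sparse irreversible chains, and $\varepsilon^{-2}$ for dense irreversible chains. The last figure is already necessary for a single input.

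Our contributions are the following.

1. We find the optimal approximation rate jointly in states and edges, for every dimension and smoothness (Theorem 1).
2. We find the optimal rate for mass-action neurons in detailed balance. It is polynomially worse as soon as $d\ge2$ (Theorem 2).
3. We prove a tradeoff between states and transitions for finite-window decoding (Theorem 3).

## 2 Related Work

**Activation-flexible conversion.** Oh and Lee (2024) convert non-ReLU operations using neurons with real-valued internal variables. The finite-state model is that of Jia and Xiao (2026), whose guarantee is an $O(n^{-1/2})$ upper bound for one Lipschitz input.

**Expressivity of kinetic networks.** Floyd et al. (2024) study multi-input Markov networks as classifiers. They bound capacity by counting monomials and show that nonequilibrium driving helps. Owen and Horowitz (2023) and Martinez-Corral et al. (2024) bound the steepness of a response in terms of system size. Lipka-Bartosik et al. (2026) and Briat (2027) prove universality for related physical models. We know of no earlier matching bounds on the size of a chain that approximates a multivariate function.

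**Finite memory and borrowed ideas.** Leighton and Rivest (1986) used the Markov chain tree theorem to show that estimating one coin's bias with $n$ states has squared error of order $1/n$. Mossel and Peres (2005) and Holtz et al. (2011) study the simulation of functions of a bias.

Our threshold test is that of Hellman and Cover (1970); Berg et al. (2021) assemble threshold tests into an estimator. Reading digits from fine to coarse comes from phase estimation (Kitaev, 1995). Storing a table in the edges between two halves of the input is Lupanov's idea for nondeterministic branching programs (see Jukna, 2012).

The lower bounds adapt the zero counting of Schur and of Borwein et al. (1999), the capacity argument for neural networks (Yarotsky, 2017), and the stack representation of a Markov chain (Wilson, 1996).

## 3 Multi-Input Markov Neurons

### 3.1 Stationary flux as an activation

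After an affine rescaling, the input $u$ ranges over $U=(1,e)^d$. A *neuron* is a finite, strongly connected directed multigraph, with loops allowed. Each edge $\alpha$ has a tail $x(\alpha)$, a rate $q_\alpha(u)$ that is affine and positive on $U$, and a mark $\sigma_\alpha\in\{0,1\}$. A transition along an edge with mark 1 emits a spike. With $\pi_u$ the stationary law, the spike flux is

$$
F(u)=\sum_\alpha \sigma_\alpha\,\pi_u(x(\alpha))\,q_\alpha(u).
$$

Parallel edges with the same mark can be merged, so $n$ states never require more than $2n^2$ edges.

We use three subclasses.

- A neuron is *mass-action* if every rate has the form $c$ or $cu_i$.
- It is *reversible* if $\pi_u(x)q_{xy}(u)=\pi_u(y)q_{yx}(u)$ for all $u$ and $x\ne y$, where $q_{xy}$ is the total rate from $x$ to $y$.
- It is an *equilibrium neuron* if it is mass-action, reversible, and has no parallel edges other than loops. This is the usual model of equilibrium binding of $d$ ligands at concentrations $u_i$.

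### 3.2 Targets and evaluation quantities

Fix $s>0$ and put $r=\lceil s\rceil-1$. Let $\mathcal H^s$ consist of the functions $\phi$ on $\overline U$ such that all partial derivatives of $\phi-2$ of order at most $r$ are bounded by 1, and those of order $r$ are $(s-r)$-Hölder with constant 1. The baseline rate 2 can be cancelled by the next layer's bias, so signed and nonmonotone activations are covered. Define

$$
E(n,m)=\sup_{\phi\in\mathcal H^s}\ \inf\ \sup_{u\in U}|F(u)-\phi(u)|,
$$

where the infimum is over neurons with at most $n$ states and $m$ edges. Define $E_{\rm eq}(n)$ and $E_{\rm rev}(n)$ in the same way for equilibrium and reversible neurons, with no limit on edges.

Let $N(T)$ be the number of spikes in $[0,T]$. A pair $(n,M)$ with $M\ge1$ is *sufficient at accuracy $\varepsilon$* if the following holds. For every $\phi\in\mathcal H^s$ there are a neuron with at most $n$ states, an initial state and a window $T$ such that, for all $u\in U$,

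$$
\mathbb E\big(N(T)/T-\phi(u)\big)^2\le\varepsilon^2,\qquad \mathbb E[\text{number of transitions in }[0,T]]\le M .
$$

Constants $c,C>0$ depend only on $d$ and $s$. A tilde, as in $\tilde O$, also hides logarithmic factors.

## 4 Results

### 4.1 Four inputs cost no more states than one

**Theorem 1 (States and edges).** *For $2\le n\le m\le 2n^2$,*

$$
c\,(\log n)^{-s}\big(n^{-s/2}+m^{-s/d}\big)\le E(n,m)\le C(\log n)^{2s}\big(n^{-s/2}+m^{-s/d}\big).
$$

*The upper bound is attained by mass-action neurons.*

Appendices B and C contain the proof. Table 1 lists the cases $m\asymp n$ and $m\asymp n^2$, together with the result of Section 4.2.

**Table 1.** Accuracy $\varepsilon$ needs $\tilde\Theta(K^a)$ states, where $K=\varepsilon^{-1/s}$. The entries are the exponents $a$.

| Neuron | general $d$ | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=8$ |
|---|---|---|---|---|---|---|
| Equilibrium | $d+1$ | 2 | 3 | 4 | 5 | 9 |
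| Sparse | $\max(2,d)$ | 2 | 2 | 3 | 4 | 8 |
| Dense | $\max(2,d/2)$ | 2 | 2 | 2 | 2 | 4 |

For $d>2$, the dense neuron has far fewer states than the $K^d$ cells on which it must be correct, so it never knows which cell contains its input. It measures half of the coordinates and guesses the other half. The edge that makes the guess also carries the value of the target on the guessed cell. The neuron then forgets what it measured, checks the guess, and starts again if the check fails.

Reading one coordinate to precision $1/K$ already takes about $K^2$ states. To avoid multiplying this cost by the size of the memory, fine readings are made only while little is stored.

### 4.2 Detailed balance raises the exponent to $d+1$

**Theorem 2 (The equilibrium barrier).** *For $n\ge2$,*

$$
c\,(n\log^d n)^{-s/(d+1)}\le E_{\rm eq}(n)\le C\,n^{-s/(d+1)}.
$$

*For reversible neurons with arbitrary affine rates, $E_{\rm rev}(n)\ge c\,(n\log n)^{-s/d}$.*

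The proof is in Appendix D. Counting parameters gives only the exponent $d$, and the extra factor $K$ is geometric. At equilibrium, each cell needs its own dominant state, and any two such states must be about $K$ transitions apart. Almost all states are spent on connecting them.

### 4.3 Saved states are paid for in transitions

**Theorem 3 (Finite windows).** *Let $\varepsilon$ be sufficiently small and $K=\varepsilon^{-1/s}$.*

*(a) If $(n,M)$ is sufficient at accuracy $\varepsilon$, then $nM\log(2nM)\ge cK^d$.*

*(b) For every $\gamma\in[0,d/2]$, some sufficient pair has*

$$
n=\tilde O(K^2+K^{d-\gamma}),\qquad M=\tilde O(\varepsilon^{-2}K^{2+\gamma}).
$$

The proof is in Appendix E. For $d\ge4$, the smallest product $nM$ lies between $K^d$ and $K^{d+2+2s}$, up to logarithms, along the whole range from $n=\tilde\Theta(K^{d/2})$ to $n=\tilde\Theta(K^d)$.

## 5 Discussion

For one input, neither dense wiring nor irreversibility changes the exponent. With several inputs, irreversibility lets a neuron discard information that it has used, and dense wiring lets it store a table in its rates. For $d\ge4$, one neuron with $n$ states attains the rate $n^{-2s/d}$ of a fixed-depth ReLU network of width $n$ (Lu et al., 2021), up to logarithms.

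Several questions remain. We have not optimized the logarithms. Theorem 3 leaves a gap of $\varepsilon^{-2}K^2$. For reversible neurons that are not mass-action, we only place the exponent between $\max(2,d)$ and $d+1$. The constructions assume a constant input, use widely separated rates, and have constants that grow quickly with $d$. They establish limits and are not hardware designs.

## 6 Conclusion

The size of a Markov neuron is governed by two constraints: about $K^2$ states to resolve its input, and about $K^d$ edges to store its activation. Irreversible chains meet both at once, which makes four the critical dimension. Equilibrium chains need about $K^{d+1}$ states.

## Appendix A. Two Preliminary Lemmas

Write $\theta_i=\log u_i\in[0,1]$, $f(\theta)=\phi(u)$ and $\operatorname{sig}(t)=1/(1+e^{-t})$. Then $1\le f\le3$, and the Hölder norm of $f$ is at most $C$.

**Lemma 1 (Local models).** *There is an integer $R=R(d,s)\geq 1$ with the following property. For each $\phi\in\mathcal H^s$ and $\xi\in[0,1]^d$, there are $\zeta\in\{0,1/R,\dots,1\}^d$ and numbers $b_\beta\in[0,4]$, indexed by $\beta\in\{0,\dots,r\}^d$, such that*

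$$
p_\xi(\theta)=\sum_\beta b_\beta\prod_{i=1}^d\binom r{\beta_i}v_i^{\beta_i}(1-v_i)^{r-\beta_i},\qquad v_i=\operatorname{sig}\big(R(\theta_i-\zeta_i)\big),
$$

*satisfies $|p_\xi(\theta)-f(\theta)|\le C|\theta-\xi|^s$ on $[0,1]^d$.*

*Proof.* Choose $\zeta$ with $|\zeta_i-\xi_i|\le1/R$, so that $v_i(\xi)\in[\operatorname{sig}(-1),\operatorname{sig}(1)]$. At $v(\xi)$, the derivatives of orders $1,\dots,r$ of the inverse map $\theta_i=\zeta_i+R^{-1}\operatorname{sig}^{-1}(v_i)$ are $O(1/R)$. By the chain rule, so are those of $f(\theta(v))$.

Let $p_\xi$ be the Taylor polynomial of degree $r$ of $f(\theta(v))$ at $v(\xi)$. Its Bernstein coefficients are $f(\xi)+O(1/R)$, so they lie in $[0,4]$ when $R$ is large. Fix such an $R$. As functions of $\theta$, both $p_\xi$ and $f$ have bounded Hölder norms, and their derivatives at $\xi$ agree up to order $r$. Taylor's theorem finishes the proof. ∎

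A *positive exponential sum* is a finite sum $\sum_i c_ie^{a_it}$ with $c_i\ge0$ and real $a_i$. If $Z\not\equiv0$ is such a sum, then $\log Z$ is convex and $|Z(z)|\le Z(\operatorname{Re}z)$.

**Lemma 2 (Oscillation costs slope).** *Let $P$ and $Z\not\equiv0$ be positive exponential sums, and put $\lambda=\log Z$. Let $K>0$ and $0<\eta\le1$. Let $\nu\ge\log(12/\eta)$ be an integer, $h=\pi\nu/K$, and $t_0\in(\pi/K)\mathbb Z$. If*

$$
|P(t)/Z(t)-2-\eta\cos Kt|\le\eta/2\quad\text{for }|t-t_0|\le3h,
$$

*then $\Delta:=\lambda'(t_0+3h)-\lambda'(t_0-3h)\ge K/10$.*

*Proof.* Consider the entire function

$$
H(z)=\frac{P(z)-2Z(z)}{Z(t_0)}\,e^{-\lambda'(t_0)(z-t_0)}.
$$

Its signs alternate at the points $t_0+\pi j/K$ with $|j|\le\nu$, so it has at least $2\nu$ zeros in $|z-t_0|\le h$. Also $|H(t_0)|\ge\eta/2$.

Let $|z-t_0|\le3h$ and $t=\operatorname{Re}z$. Then $P(t)\le4Z(t)$, and convexity gives

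$$
|H(z)|\le6\exp\big(\lambda(t)-\lambda(t_0)-\lambda'(t_0)(t-t_0)\big)\le6e^{3h\Delta}.
$$

By Jensen's formula, $2\nu\log3\le\log(12/\eta)+3h\Delta\le\nu+3h\Delta$. Hence $\Delta\ge\nu/(3h)=K/(3\pi)$. ∎

## Appendix B. The Measure–Guess–Check Neuron

A *routine* is a finite mass-action chain with an entry state, run until it reaches an exit. To run a routine while remembering one of $D$ values, we use $D$ copies of it.

**Proposition 1.** *Let $K=2^k$ be sufficiently large. Let $G$ be a power of two with $1\le G\le K^{d/2}$, and put $A=K^d/G$. For each $\phi\in\mathcal H^s$ there is a routine with output in $\{0,1\}$ such that*

$$
|4\,\mathbb P_u(\text{output }1)-\phi(u)|\le CK^{-s}\quad\text{for all }u\in U.
$$

*It has at most $C(K^2+A)\log^2K$ states and $C(K^2+K^d)\log^2K$ edges. Its expected number of jumps is at most $CGK^2\log^3K$.*

*Proof.* Put $L=\lceil(d+s+1)\log K\rceil$.

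**Comparisons.** A walk on $\{-\kappa,\dots,\kappa\}$ starts at 0, moves up at rate $u_i$ and down at rate $e^t$, and stops at either end. By the gambler's ruin formulas, it exits at the top with probability $\operatorname{sig}(\kappa(\theta_i-t))$, after at most $\kappa^2$ jumps on average. We call this a comparison of $\theta_i$ with $t$, of size $\kappa$.

**Readings.** For $0\le\ell\le k$, the routine $\operatorname{Read}(i,\ell)$ searches for $\theta_i$ by bisection among the $2^\ell$ dyadic cells of $[0,1]$, using comparisons of size $L2^\ell$. It returns the cell index $Y\in\{0,\dots,2^\ell-1\}$. It has $O(L4^\ell)$ states and makes $O(kL^24^\ell)$ jumps on average.

A comparison with $|\theta_i-t|\ge2^{-\ell}$ is wrong with probability at most $e^{-L}$. Whatever the past, therefore, with probability at least $1-ke^{-L}$,

$$
|Y-2^\ell\theta_i|<2. \tag{1}
$$

A reading that satisfies (1) is *good*.

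Choose $k_1,\dots,k_d\in\{0,\dots,k\}$ with $\sum_ik_i=\log_2A$, at most one of them strictly between $0$ and $k$. Put $g_i=2^{k-k_i}$, so that $\prod_ig_i=G$. A *trial* consists of the following three phases.

**Phase 1: measure.** For $\ell=k,k-1,\dots,0$, and for each $i$ with $k_i\ge\ell$, obtain $Y$ from $\operatorname{Read}(i,\ell)$. Put $g=2^{k_i-\ell}$.

- If $\ell=k_i$, define $J_i=Y$ and store only $J_i\bmod16$.
- If $\ell<k_i$, a residue modulo $8g$ is in memory. Take the unique integer with that residue in $(gY-4g,\,gY+4g]$, and store it modulo $16g$.

If all readings are good, then $|gY-J_i|<2g+2\le4g$. By induction, the stored residue is always that of $J_i$. After level 0, reducing modulo $2^{k_i}$ recovers $J_i$, and

$$
|g_iJ_i-K\theta_i|<2g_i. \tag{2}
$$

If some reading is not good, we still use the reduced residue as $J_i$.

Level $\ell$ uses at most $CL\,4^\ell\prod_i2^{(k_i-\ell)_+}$ states. The logarithm of this expression is convex in $\ell$, so it is largest at $\ell=0$ or $\ell=k$. Each level thus uses at most $CL\max(A,K^2)$ states. The phase ends in one of $A$ states, indexed by $J$.

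**Phase 2: guess.** In a single jump with constant rates summing to 1, choose $j$ uniformly among the points of $\{0,\dots,K\}^d$ with $|j_i-g_iJ_i|\le3g_i$ for all $i$. There are at most $7^dG$ candidates.

The same jump chooses a *tag* $(\zeta,S)$. Here $\zeta$ and $b_\beta$ are given by Lemma 1 at $\xi=j/K$, and $S\subseteq\{0,\dots,r\}^d$ contains each $\beta$ independently with probability $b_\beta/4$. The number of possible tags is bounded by a constant.

The destination state remembers only the tag and the residues $j_i\bmod16g_i$. This phase uses $O(G)$ destination states and $O(AG)=O(K^d)$ edges.

**Phase 3: check.** For $\ell=1,\dots,k$, put $g=2^{k-\ell}$ and reduce modulo $16g$ the residues of all coordinates with $k_i<\ell$. For each such $i$, obtain $Y$ from $\operatorname{Read}(i,\ell)$. Reject the trial unless

$$
\operatorname{dist}(gY-j_i,\,16g\mathbb Z)<3g. \tag{3}
$$

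A rejection erases the memory and starts a new trial. A trial with no rejection is accepted.

Level $\ell$ uses at most $CL\,4^\ell\prod_i2^{k-\max(\ell,k_i)}$ states. If at least two of the $k_i$ vanish, their factors absorb $4^\ell$, and this is at most $CLG$. Otherwise at most two of the $k_i$ are less than $k$, and it is at most $CLK^2$.

**Correctness of a trial.** Suppose that all readings are good. Let $j^*$ be a nearest integer vector to $K\theta$. By (2) it is a candidate, and by (1) it passes every test (3).

Conversely, any candidate has $|j_i-K\theta_i|<5g_i$ by (2). Suppose that $|j_i-K\theta_i|<10g$ before the test at level $\ell$, as holds for $\ell=k_i+1$. By (1) and (3), passing the test puts $K\theta_i-j_i$ within $5g$ of a multiple of $16g$. That multiple must be 0, so $|j_i-K\theta_i|<5g$. By induction, an accepted $j$ satisfies $|j_i-K\theta_i|<5$ for all $i$.

A trial makes at most $2d(k+1)$ readings. Hence it contains a reading that is not good with probability at most $\delta=2dk(k+1)e^{-L}$. It is accepted with probability at least $(1-\delta)^27^{-d}/G$. Trials are independent, so the first accepted trial contains such a reading with probability at most $C\delta G\le CK^{-s}$.

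**Output.** After acceptance only the tag is kept. For each $i$, make $r$ comparisons of $\theta_i$ with $\zeta_i$, of size $R$, and let $\beta_i$ count the exits at the top. Output 1 exactly when $\beta\in S$. This takes $O(1)$ states.

Given $j$, the tag is independent of the checks. The conditional probability of output 1 is therefore $p_{j/K}(\theta)/4$. Lemma 1 and the preceding paragraphs give the error bound.

Summing over $O(k)$ levels and using $G\le A$ gives the number of states. Outside Phase 2, each state has at most two outgoing edges, which gives the number of edges. There are $O(G)$ trials on average, each with $O(kL^2K^2)$ expected jumps. ∎

**Proof of the upper bound in Theorem 1.** Add a rest state that enters the routine at rate 4. Multiply all rates of the routine by $\Gamma$. Let its exits lead back to the rest state, with a spike when the output is 1. After unreachable states are deleted, this is a mass-action neuron.

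A call lasts $O_K(1/\Gamma)$ on average, uniformly in $u$. By the renewal–reward theorem, $F(u)\to4\,\mathbb P_u(\text{output }1)$ uniformly as $\Gamma\to\infty$. So the error is at most $CK^{-s}$ for large $\Gamma$.

Take $G=2^{\lfloor dk/2\rfloor}$, so that $A\le2K^{d/2}$. Let $K$ be the largest power of two not exceeding $c\min(n^{1/2},m^{1/d})/\log^2n$. Since $n\le m\le2n^2$, both budgets are met when $c$ is small. If this does not give a large enough $K$, use one state with a marked loop of rate 2, whose error is at most 1. ∎

## Appendix C. Lower Bounds on States and Edges

Our hard targets have the form $2+\eta\psi$, where $K\ge1$ and the derivatives of $\psi$ of order $i\le r+1$ are $O(K^i)$. They belong to $\mathcal H^s$ when

$$
\eta=c_0K^{-s}
$$

with $c_0\le 1$ small. This value of $\eta$ is used from now on.

We also use the Markov chain tree theorem. It states that $\pi_u(x)$ is proportional to $Z_x$, the sum over spanning trees directed toward $x$ of the product of their edge rates.

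### C.1 States

Restrict the input to the line $u(t)=(1+(e-1)\operatorname{sig}(t),2,\dots,2)$. On it, $(1+e^t)q_\alpha=a_\alpha+a'_\alpha e^t$ with $a_\alpha,a'_\alpha\ge0$. Form the tree sums $Z_x$ from these rescaled rates. Then $F=P/Z$, where

$$
P=\sum_\alpha\sigma_\alpha Z_{x(\alpha)}(a_\alpha+a'_\alpha e^t),\qquad Z=(1+e^t)\sum_xZ_x .
$$

Both are polynomials in $e^t$ of degree at most $n$ with nonnegative coefficients. Hence $(\log Z)'$ is nondecreasing with values in $[0,n]$.

Take a target depending only on $u_1$ that equals $2+\eta\cos Kt$ for $t\in[0,1]$, cut off smoothly so that it equals 2 outside $[-1,2]$. Suppose that a neuron has error at most $\eta/2$. Put $\nu=\lceil\log(12/\eta)\rceil$ and $h=\pi\nu/K$. Applying Lemma 2 to consecutive intervals of length $6h$ in $[0,1]$ gives

$$
n\ge\Big\lfloor\frac1{6h}\Big\rfloor\frac K{10}\ge\frac{cK^2}{\log K}
$$

for large $K$. This fails for $K=C\sqrt{n\log n}$ with $C$ large. Therefore $E(n,m)\ge c(n\log n)^{-s/2}$.

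### C.2 Edges

For an integer $K$, let $u^j$ run over the $K^d$ points of $(3/2+K^{-1}\{0,\dots,K-1\})^d$. Disjoint smooth bumps give, for every sign vector $\omega$, a target $\phi_\omega\in\mathcal H^s$ with

$$
\phi_\omega(u^j)=2+\eta\,\omega_j. \tag{4}
$$

A neuron with at most $m$ edges has at most $m$ states, so there are at most $m^{Cm}$ marked graphs. Fix one. Its rates have at most $p=(d+1)m$ real coefficients. The sign of $F(u^j)-2$ is the sign of

$$
\sum_\alpha\sigma_\alpha Z_{x(\alpha)}q_\alpha-2\sum_xZ_x
$$

evaluated at $u^j$. This is a polynomial of degree at most $m$ in those coefficients.

Warren (1968) proved that $Q\ge p$ real polynomials of degree at most $D$ in $p$ variables realize at most $(4eDQ/p)^p$ strict sign vectors. If $K^d\ge p$ and every $\phi_\omega$ can be approximated with error less than $\eta$, then

$$
2^{K^d}\le m^{Cm}(4emK^d)^{(d+1)m}.
$$

This fails for $K=\lceil(C'm\log m)^{1/d}\rceil$ with $C'$ large. So, whatever the number of states,

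$$
E(n,m)\ge c\,(m\log m)^{-s/d}. \tag{5}
$$

Since $\log m\le3\log n$, the two lower bounds complete the proof of Theorem 1. ∎

## Appendix D. Proof of Theorem 2

### D.1 Lower bound at equilibrium

Fix a spanning tree of an equilibrium neuron with at most $n$ states. Detailed balance along the tree shows that $\pi_u(x)$ is proportional to

$$
w_x(\theta)=c_xe^{a_x\cdot\theta},\qquad\text{where }|a_x-a_y|\le2\text{ for tree neighbors }x,y. \tag{6}
$$

Thus $F=P/Z$, with $Z=\sum_xw_x$ and $P=\sum_\alpha\sigma_\alpha w_{x(\alpha)}q_\alpha$. On every line in $\theta$-space, both are positive exponential sums.

Put

$$
K=C_1(n\log^dn)^{1/(d+1)},\qquad \nu=\big\lceil\max\{13\log n,\ \log(12/\eta)\}\big\rceil,\qquad h=\pi\nu/K .
$$

For large $C_1$, we can choose at least $\max(2,ch^{-d})$ points $\xi^j\in(0,1)^d$ at mutual distances at least $16h$. Let $\chi$ be a fixed smooth function equal to 1 on $[0,7]$ and to 0 on $[8,\infty)$. Take the target

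$$
f(\theta)=2+\eta\sum_j\chi\big(|\theta-\xi^j|/h\big)\cos\big(K|\theta-\xi^j|\big).
$$

It is admissible because $1/h\le K$ and $y\mapsto\cos|y|$ is smooth with bounded derivatives. Suppose that the neuron has error at most $\eta/2$. Let $x_j$ be a state of largest weight at $\xi^j$, so that $w_{x_j}(\xi^j)\ge Z(\xi^j)/n$.

Fix $j\ne j'$. Write $\xi^{j'}=\xi^j+D\omega$ with $|\omega|=1$ and $D\ge16h$, and put $\lambda(t)=\log Z(\xi^j+t\omega)$. On this segment the target equals $2+\eta\cos Kt$ for $t\in[h,7h]$. Lemma 2 with $t_0=4h$ gives

$$
\lambda'(7h)-\lambda'(h)\ge K/10 .
$$

Since $w_x\le Z$ everywhere and $\lambda$ is convex,

$$
\begin{aligned}
h\,a_{x_j}\cdot\omega&\le\lambda(h)-\lambda(0)+\log n\le h\lambda'(h)+\log n,\\
h\,a_{x_{j'}}\cdot\omega&\ge\lambda(D)-\lambda(D-h)-\log n\ge h\lambda'(7h)-\log n .
\end{aligned}
$$

Subtracting and using $\nu\ge13\log n$,

$$
|a_{x_{j'}}-a_{x_j}|\ge\frac K{10}-\frac{2K\log n}{\pi\nu}\ge\frac K{20}.
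$$

By (6), the states $x_j$ are at mutual tree distances at least $K/40$. The open tree balls of radius $K/80$ around them are disjoint. Each contains at least $K/80$ states, because it contains the beginning of a path to another $x_{j'}$. Hence

$$
n\ge cKh^{-d}\ge c'K^{d+1}/\nu^d .
$$

Since $\nu\le C(\log n+\log C_1)$, this is false for large $C_1$. So the error exceeds $\eta/2$, which is the claimed bound.

### D.2 Upper bound at equilibrium

Let $K>Rr$ be an integer. For $j\in\{0,\dots,K\}^d$, take $\zeta^j$, $b^j_\beta$ and $p_{j/K}$ from Lemma 1. The states are the integer points in the blocks $Kj+\{0,\dots,Rr\}^d$, together with those on the axis-parallel segments joining neighboring points $Kj$. The blocks are disjoint, and there are $O(K^{d+1})$ states.

To the state $a=Kj+R\beta$, where $\beta\in\{0,\dots,r\}^d$, assign

$$
c_a=e^{-|j|^2/2-R\beta\cdot\zeta^j}\prod_i\binom r{\beta_i}.
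$$

Give it a marked loop of rate $b^j_\beta$, omitted if this is zero. Assign $c_a=\tau>0$ to every other state.

If $a'$ is obtained from $a$ by adding 1 to coordinate $i$, set $q_{aa'}=c_{a'}u_i$ and $q_{a'a}=c_a$. This is an equilibrium neuron with weights $c_ae^{a\cdot\theta}$.

As $\tau\to0$, its flux converges uniformly to $\sum_jW_jp_{j/K}\big/\sum_jW_j$, where

$$
W_j(\theta)=e^{-|j-K\theta|^2/2}\prod_i\big(1+e^{R(\theta_i-\zeta^j_i)}\big)^r .
$$

The product lies in $[1,C]$, and $\sum_jW_j\ge e^{-d/8}$. By Lemma 1, the limiting error is at most

$$
CK^{-s}\sum_je^{-|j-K\theta|^2/2}|j-K\theta|^s\le C'K^{-s}.
$$

Take $\tau$ small and $K\asymp n^{1/(d+1)}$. Bounded $n$ is handled by the one-state neuron.

### D.3 General reversible neurons

Keep only the total rates $q_{xy}$ and $q_{yx}$ along a spanning tree, and leave these edges unmarked. At each state, add one marked loop whose rate is the original total spike rate out of that state, if this is nonzero. By detailed balance the stationary law is unchanged, and hence so is the flux. The new neuron has at most $3n$ edges, so (5) applies. ∎

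## Appendix E. Proof of Theorem 3

### E.1 Lower bound

We compress the neuron into a short random table from which the signs in (4) can be recovered. In this subsection, $K$ is the largest integer with $\eta=c_0K^{-s}\ge4\varepsilon$. Fix a neuron, an initial state and a window for each $\phi_\omega$. By Chebyshev's inequality, at input $u^j$ the test $N(T)>2T$ determines $\omega_j$ with error probability at most $1/16$.

**Separating the input from the neuron.** Multilinear interpolation over the vertices $y$ of $\overline U$ gives $q_\alpha(u)=\sum_y\mu_y(u)q_\alpha(y)$. The weights do not depend on the neuron, and $c_1\le\mu_y(u^j)\le1$ for a constant $c_1>0$.

The chain can therefore be generated as follows. In state $x$, wait an exponential time of rate

$$
\rho_x=\sum_y\ \sum_{\alpha:\,x(\alpha)=x}q_\alpha(y).
$$

Propose the pair $(y,\alpha)$ with probability $q_\alpha(y)/\rho_x$, and carry out the transition with probability $\mu_y(u)$. Only this last step depends on $u$.

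The expected number of proposals in $[0,T]$ is at most $M/c_1$. With probability at least $15/16$, there are fewer than $M'=\lceil16M/c_1\rceil$ of them.

**The table.** Draw $M'$ independent proposals for every state in advance. For each, record $y$, the head and mark of $\alpha$, and the waiting time rounded up to a multiple of $\delta T/M'$, where $\delta=1/(16M'^2)$. Waiting times above $T$ are recorded by a single overflow symbol. Also record the initial state and $\min(\lfloor2T\rfloor,M')$. The resulting table $\mathcal T$ has at most $CnM\log(2nM)$ bits.

Given $\mathcal T$ and $j$, a decoder simulates at most $M'$ proposals at input $u^j$. It uses the next unread entry of the current state each time, and supplies its own acceptance decisions. It then performs the test $N(T)>2T$ with the rounded times.

**Effect of rounding.** Rounding delays each of the first $M'$ proposal times $\tau_b$ by at most $\delta T$. It can change the count only if some $\tau_b$ lies in $((1-\delta)T,T]$.

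Given the sequence of proposals and decisions, $\tau_b$ is a sum of $b$ independent exponential variables. Multiplying an exponential rate by $1-\delta$ changes its law by at most $\delta$ in total variation. Hence

$$
\mathbb P(\tau_b\le T)-\mathbb P\big(\tau_b/(1-\delta)\le T\big)\le b\delta .
$$

Summing over $b\le M'$, rounding matters with probability at most $1/16$. In total, the decoder recovers each $\omega_j$ with error probability less than $1/4$.

**Counting information.** Let $\omega$ be uniformly random. Independence of its coordinates and Fano's inequality give

$$
CnM\log(2nM)\ge I(\omega;\mathcal T)\ge\sum_jI(\omega_j;\mathcal T)\ge\big(1-h_2(1/4)\big)K^d,
$$

where $h_2$ is the binary entropy. This proves (a).

### E.2 Upper bound

Use the neuron of Appendix B with $K=2^k$ a large constant multiple of $\varepsilon^{-1/s}$ and $G=2^{\lfloor\gamma k\rfloor}$. Start it at rest and take $T=K^{2s}$. It has $\tilde O(K^2+K^{d-\gamma})$ states.

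If calls to the routine took no time, their number $\Pi$ in $[0,T]$ would be Poisson with mean $4T$. The spike count $N^*$ would be Poisson with mean $4T\,\mathbb P_u(\text{output }1)$. Proposition 1 then gives

$$
\|N^*/T-\phi(u)\|_{L^2}\le CK^{-s}+2T^{-1/2}\le\varepsilon/2 .
$$

Couple the actual neuron with this ideal one by using the same rest times and outputs, so that $N(T)\le N^*\le\Pi$. The total duration of the $\Pi$ calls has mean $O_K(1/\Gamma)$, uniformly in $u$. The two counts agree unless this duration exceeds the gap between the last ideal call and $T$. Hence $N(T)\to N^*$ in probability as $\Gamma\to\infty$, uniformly in $u$. Domination by $\Pi$ gives the same convergence in $L^2$.

For large $\Gamma$ the error is therefore at most $\varepsilon$. The expected number of transitions is at most $CTGK^2\log^3K=\tilde O(\varepsilon^{-2}K^{2+\gamma})$. This proves (b). ∎
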